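\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\KM}{\mathsf T}
\newcommand{\sX}{\mathsf X}
\newcommand{\sY}{\mathsf Y}
\newcommand{\osc}{\mathsf s}
\newcommand{\ff}{\mathbf f}
\newcommand{\fm}{\mathfrak m}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ds}{\,\frac{\mathrm d\sigma}{\sigma}}
\newcommand{\deq}{\coloneqq}
\DeclareMathOperator{\id}{id}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

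\title{Lipschitz stability of the Kim--Milman flow map\\ at rectifiable targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the Kim--Milman flow map is Lipschitz stable at every rectifiable target measure, in particular at every target with a density, once a set of inputs of arbitrarily small Gaussian measure is discarded. This set does not depend on the perturbed target, which is arbitrary, and no logarithm is lost. The bound holds in the $p$-Wasserstein distance for all $1<p<\infty$, and in weak form for $p=1$. For regular targets, we also extend the global near-Lipschitz bound of Chewi, Eichinger, and Pooladian to all $1<p<\infty$ and improve its dependence on the target.
\end{abstract}

\section{Introduction}
Let $\gamma$ be the standard Gaussian measure on $\R^d$. To a target measure $\mu$, \citet{KM} associated a map $\KM^\mu$ which pushes $\gamma$ forward to $\mu$, obtained by following the velocity field of the Ornstein--Uhlenbeck flow backwards in time. It is also the deterministic sampler of a diffusion model, and we call its input the \emph{seed}.

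How far does $\KM^\mu$ move when $\mu$ is replaced by another measure $\nu$? Under a pointwise condition on $\mu$, recalled below as \eqref{theta}, \citet{CEP} proved that
\begin{equation}\label{eq:cep}
\|\KM^\mu-\KM^\nu\|_{L^2(\gamma)}\le c(\mu)\,W_2(\mu,\nu)\log\Bigl(2+\frac{c'(\mu)}{W_2(\mu,\nu)}\Bigr)\,.
\end{equation}
Their condition forces $\KM^\mu$ to be Lipschitz. It therefore excludes, for instance, every target with disconnected support or with tails heavier than Gaussian.

Our main result dispenses with both the condition and the logarithm. In exchange, the constant becomes a function of the seed.

\begin{theorem}[Informal; see Theorem~\ref{thm:main}]\label{thm:intro}
Suppose that $\mu$ has a finite second moment and is absolutely continuous or, more generally, rectifiable. There is a positive function $c_\mu$, finite $\gamma$-almost everywhere, such that for every $\nu$ with a finite second moment,
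\[
\Bigl\|\frac{\KM^\mu-\KM^\nu}{c_\mu}\Bigr\|_{L^2(\gamma)}\le W_2(\mu,\nu)\,.
\]
\end{theorem}

Rectifiable measures include arbitrary densities on $\R^d$ or on submanifolds, discrete measures, and countable mixtures of these. The full statement covers $W_p$ for $1<p<\infty$ and gives a weak-type bound in $W_1$. The linear rate is optimal, and $c_\mu$ cannot be taken bounded in general, even for a smooth compactly supported density (Section~\ref{sec:lower}).

The logarithm in \eqref{eq:cep} arises because each dyadic range of noise levels may move a trajectory by about $W_2(\mu,\nu)$, and these contributions are added in absolute value. We show that they cancel. Near a typical point, $\mu$ is close to a flat measure with errors that are square summable over scales. The first-order terms in the equations of motion are then singular integrals whose kernels depend on the trajectory, and we compare them with dyadic martingales. This controls the perturbed trajectory down to a stopping scale which depends on the seed, and below that scale a local moment bound suffices.

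As a warm-up, we strengthen \eqref{eq:cep} under its original hypothesis: Theorem~\ref{thm:warm} extends it to all $1<p<\infty$ and, up to a factor depending only on $p$, replaces the prefactor by its cube root.

\section{Notation, preliminaries, and related work}
We write $\cP_p$ for the probability measures $\mu$ on $\R^d$ with $\mathsf m_p(\mu)\deq(\int|x|^p\dd\mu)^{1/p}<\infty$, and $W_p$ for the $p$-Wasserstein distance. The symbol $|\cdot|$ denotes both the Euclidean norm and Lebesgue measure, balls are open, and $\langle v\rangle\deq(1+|v|^2)^{1/2}$. Densities are identified with the measures they define. In any dimension, $\varphi$ is the standard Gaussian density, and $g_\sigma$ is the convolution of a function or measure $g$ with $\mathcal N(0,\sigma^2I)$. Throughout, $\sX\sim\mu$, $\sY\sim\nu$, and $Z\sim\gamma$ is independent of both.

\subsection{Construction of the map}\label{sec:construction}
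Let $q_t^\mu$ be the law of $e^{-t}\sX+\sqrt{1-e^{-2t}}\,Z$ and let $v_t^\mu\deq\nabla\log(q_t^\mu/\gamma)$. Call $\mu$ \emph{regular} if
\begin{equation}\label{theta}\tag{$\Theta$}
\nabla v_t^\mu\preceq\theta_tI\quad\text{for all }t>0\,,\qquad\text{where}\quad\sup_{t\ge0}\int_t^\infty\theta_s\dd s<\infty\,.
\end{equation}
We use the following facts from \citet[Lemmas 2.3, A.3, and B.1]{CEP}. For regular $\mu\in\cP_2$ and $t>0$, the flow map $\KM^\mu_{t\gets}$ from $\gamma$ to $q_t^\mu$ satisfies
\begin{equation}\label{eq:ode}
\KM^\mu_{t\gets}=\id+\int_t^\infty v_s^\mu\circ\KM^\mu_{s\gets}\dd s\,.
\end{equation}
Any $\mu\in\cP_2$ is a $W_2$ limit of regular measures $\mu^n$. The limits $\KM^\mu_{t\gets}\deq\lim_n\KM^{\mu^n}_{t\gets}$ and $\KM^\mu\deq\lim_{t\searrow0}\KM^\mu_{t\gets}$ exist in $L^2(\gamma)$, do not depend on the sequence, and push $\gamma$ to $q_t^\mu$ and $\mu$. Finally,
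\begin{equation}\label{eq:fisher}
\|v_t^\mu\|^2_{L^2(q_t^\mu)}\le e^{-2t}\,\mathsf m_2^2(\mu)+\frac{d\,e^{-4t}}{1-e^{-2t}}\,.
\end{equation}

\subsection{Assumption and existing results}
Our main theorem replaces \eqref{theta} by the following assumption.

\begin{definition}\label{def:rect}
A measure $\mu$ is \emph{rectifiable} if it is concentrated on countably many Borel sets $S_i$ with the following property. For some $k_i\in\{0,\dots,d\}$, the set $S_i$ lies in the graph of a Lipschitz map over a $k_i$-dimensional subspace, and $\mu|_{S_i}$ is absolutely continuous with respect to $k_i$-dimensional Hausdorff measure.
\end{definition}

For regular $\mu$, stability was first proved in relative Fisher information by \citet{CPZ}, and then in relative entropy and in $W_2$ by \citet{CEP}. The latter is the closest work to ours. Its Theorem 3.5, the precise form of \eqref{eq:cep}, assumes in addition that
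\begin{equation}\label{eq:Cmu}
\int_s^t\theta_u\dd u\le\mathsf C_\mu\qquad\text{for all }0\le s\le t\,,
\end{equation}
and concludes, for $W=W_2(\mu,\nu)$ and $M\ge\mathsf m_2(\mu)\vee\mathsf m_2(\nu)$, that
\begin{equation}\label{eq:cep2}
\|\KM^\mu-\KM^\nu\|_{L^2(\gamma)}\le e^{3\mathsf C_\mu}\,W\log\Bigl[e^2\max\Bigl\{1,\frac{4M^2+8d}{e^{6\mathsf C_\mu}W^2}\Bigr\}\Bigr]\,.
\end{equation}
We borrow from these two papers the coupling of the flows through a common seed, and from the second the idea of early stopping.

\subsection{Related work}
Sufficient conditions for \eqref{theta} can be found in \citet{MS} and \citet{BP}.

\paragraph{Optimal transport maps.}
Brenier maps are $\frac12$-H\"older stable in $W_2$ when one map is Lipschitz and the supports are bounded \citep{Gigli}, and Lipschitz stable when one map is bi-Lipschitz \citep{MBNW}. For general bounded targets and $d\ge2$, the sharp exponent is $\frac13$. This was shown for uniform sources on convex bodies by \citet{OAI} and extended to log-concave sources by \citet{LM} and \citet{WW}.

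\paragraph{Flows of rough vector fields.}
Estimates outside a small set of initial conditions are central to the quantitative theory of Lagrangian flows \citep{CDL,BC}, and \citet{Cont} applies this theory to velocity errors in the probability flow ODE. These arguments require time-integrable control of the gradient of the velocity. Near $t=0$ we only have square summability over scales, so we have to use cancellation.

\paragraph{Harmonic analysis.}
Our tools adapt classical ideas. Square-summable flatness of Lipschitz graphs and of measures on them goes back to \citet{Dor} and \citet{Tolsa}. The comparison of convolutions with dyadic martingales follows \citet{JSW}, in the form of a martingale--coboundary decomposition as in \citet{Gordin}. Removing a martingale term by conjugating with a stochastic flow is standard \citep{Kunita}. For the maximal, Littlewood--Paley, multiplier, and Carleson embedding theorems, see \citet{Stein}.

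\section{Main results}

\subsection{Heat flow representation and starting point}
We parametrize the flows by the noise level $\sigma\deq\sqrt{e^{2t}-1}$, and set
\[
X_\sigma\deq e^t\,\KM^\mu_{t\gets}(z)\,,\qquad Y_\sigma\deq e^t\,\KM^\nu_{t\gets}(z)\,,\qquad D_\sigma\deq Y_\sigma-X_\sigma\,.
\]
For $z\sim\gamma$ we have $X_\sigma\sim\mu_\sigma$ and $Y_\sigma\sim\nu_\sigma$. A dot stands for $-\sigma\,\mathrm d/\mathrm d\sigma$, and norms of functions of $\sigma$ are taken with respect to $\mathrm d\sigma/\sigma$. Let $m^\mu_\sigma(y)\deq\E[\sX\mid\sX+\sigma Z=y]=y+\sigma^2\nabla\log\mu_\sigma(y)$.

\begin{lemma}\label{lem:traj}
Let $\mu\in\cP_2$. There is a version of $X$ such that for almost every $z$, the path $\sigma\mapsto X_\sigma$ is continuous on $[0,\infty)$, $X_0=\KM^\mu(z)$, $X_\sigma/\sigma\to z$ as $\sigma\to\infty$, and
\begin{equation}\label{eq:heat}
\dot X_\sigma=\sigma^2\nabla\log\mu_\sigma(X_\sigma)=m^\mu_\sigma(X_\sigma)-X_\sigma\qquad(\sigma>0)\,.
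\end{equation}
\end{lemma}
\begin{proof}
With $\mu^n$ as in Section~\ref{sec:construction}, $v_s^{\mu^n}\to v_s^\mu$ locally uniformly for each $s>0$. The integrands in \eqref{eq:ode} thus converge in probability, and in $L^1(\gamma)$ by \eqref{eq:fisher}. The square root of the bound \eqref{eq:fisher} is integrable on $(0,\infty)$. Hence \eqref{eq:ode} passes to the limit, and for almost every $z$ the integral converges absolutely on $(0,\infty)$. Its right-hand side is the required version, and \eqref{eq:heat} follows by changing variables.
\end{proof}

Equivalently,
\begin{equation}\label{eq:speed}
\frac{\mathrm d}{\mathrm d\sigma}X_\sigma=\E[Z\mid\sX+\sigma Z=y]\big|_{y=X_\sigma}\,.
\end{equation}
Noise levels bounded away from zero cause no difficulty.

\begin{lemma}\label{lem:coarse}
Let $\mu\in\cP_2$ and $\sigma_*,K_*>0$. There is $C_*$ such that, for all $\nu\in\cP_2$ with $W_1(\mu,\nu)\le1/C_*$, we have $|D_{\sigma_*}|\le C_*W_1(\mu,\nu)$ for almost every seed satisfying $\sup_{\sigma\ge\sigma_*}|X_\sigma|/\sigma\le K_*$.
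\end{lemma}
\begin{proof}
The path $w(s)\deq sX_{1/s}$ starts at $w(0)=z$ and solves
\begin{equation}\label{eq:w}
\frac{\mathrm dw}{\mathrm ds}=\frac{\int x\,e^{s\langle x,w\rangle-s^2|x|^2/2}\,\mu(\mathrm dx)}{\int e^{s\langle x,w\rangle-s^2|x|^2/2}\,\mu(\mathrm dx)}\,.
\end{equation}
For $0\le s\le1/\sigma_*$ and $|w|\le K_*+1$, both integrands and their gradients in $w$ are uniformly Lipschitz in $x$, and the denominator is bounded below. On this region the vector field is therefore Lipschitz in $w$, and it changes by $O(W_1(\mu,\nu))$ when $\mu$ is replaced by a sufficiently close $\nu$. Apply Gr\"onwall's inequality.
\end{proof}

\subsection{Warm-up: Regular targets in \texorpdfstring{$p$}{p}-Wasserstein}
In this subsection and in Appendix~\ref{app:one}, $c_p$ denotes constants depending only on $p$.

\begin{theorem}\label{thm:warm}
Let $1<p<\infty$ and $\mu,\nu\in\cP_{p\vee2}$. If $\mu$ satisfies \eqref{theta} and \eqref{eq:Cmu}, then
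\[
\|\KM^\mu-\KM^\nu\|_{L^p(\gamma)}\le c_p\,e^{\mathsf C_\mu}\,W_p(\mu,\nu)\log\Bigl(e+\frac{\sqrt d}{W_p(\mu,\nu)}\Bigr)\,.
\]
\end{theorem}

For $p=2$, and up to a universal factor, this replaces $e^{3\mathsf C_\mu}$ in \eqref{eq:cep2} by $e^{\mathsf C_\mu}$ and removes $M$. The gain comes from an estimate at a single noise level, proved in Appendix~\ref{app:one}.

\begin{lemma}\label{lem:one}
If $1<p<\infty$ and $\nabla m^\mu_\sigma\preceq\ell I$, then $\|m^\nu_\sigma-m^\mu_\sigma\|_{L^p(\nu_\sigma)}\le(1+c_p\sqrt\ell)\,W_p(\mu,\nu)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:warm}]
By \eqref{theta}, $0\preceq\nabla m_\sigma^\mu\preceq\ell_\sigma I$ with $\ell_\sigma\deq1+(1-e^{-2t})(\theta_t-1)$. Since $(\ell_\sigma-1)\dd\sigma/\sigma=(\theta_t-1)\dd t$, for $\sigma\ge\delta>0$ we have
\[
G(\sigma)\deq\exp\int_\delta^\sigma(\ell_\rho-1)\,\frac{\mathrm d\rho}\rho\le e^{\mathsf C_\mu}\sqrt{\frac{1+\delta^2}{1+\sigma^2}}\,.
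\]
By \eqref{eq:heat}, $-\sigma\frac{\mathrm d}{\mathrm d\sigma}(G|D|)\le G\,|m^\nu_\sigma-m^\mu_\sigma|(Y_\sigma)$. Also $G|D|\to0$ at infinity, because $D_\sigma=o(\sigma)$. Write $W=W_p(\mu,\nu)$. Lemma~\ref{lem:one} and the identity $\int_\delta^\infty G\,(\ell_\sigma-1)\dd\sigma/\sigma=-1$ give
\[
\|D_\delta\|_{L^p(\gamma)}\le c_pW\int_\delta^\infty G\,(1+\ell_\sigma)\ds\le c_pW\int_\delta^\infty G\ds\le c_p\,e^{\mathsf C_\mu}\,W\log(e+1/\delta)\,.
\]
By \eqref{eq:speed} and Jensen's inequality, $\|D_0-D_\delta\|_{L^p(\gamma)}\le c_p\,\delta\sqrt d$. Take $\delta=W/\sqrt d$.
\end{proof}

\subsection{Lipschitz stability at rectifiable targets}

\begin{theorem}[Main theorem]\label{thm:main}
Let $\mu\in\cP_2$ be rectifiable and let $\eta>0$. There is a Borel set $A\subset\R^d$ with $\gamma(A)\ge1-\eta$, depending only on $\mu$ and $\eta$, with the following properties.
\begin{enumerate}
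\item[(i)] If $1<p<\infty$ and $\mu\in\cP_p$, then for all $\nu\in\cP_{p\vee2}$,
\[
\Bigl(\int_A|\KM^\mu-\KM^\nu|^p\dd\gamma\Bigr)^{1/p}\le C(\mu,\eta,p)\,W_p(\mu,\nu)\,.
\]
\item[(ii)] For all $\nu\in\cP_2$ and $r>0$,
\[
\gamma\bigl(A\cap\{|\KM^\mu-\KM^\nu|>r\}\bigr)\le C(\mu,\eta)\,\frac{W_1(\mu,\nu)}r\,.
\]
\end{enumerate}
\end{theorem}

To deduce Theorem~\ref{thm:intro}, let $A_i$ and $C_i\ge1$ be the set and the constant for $\eta=1/i$ and $p=2$, and put $c_\mu(z)\deq\min\{2^iC_i:z\in A_i\}$. Likewise, (ii) implies
\begin{equation}\label{eq:tight}
\lim_{R\to\infty}\ \sup_{\nu\in\cP_2}\gamma\bigl(|\KM^\mu-\KM^\nu|>R\,W_1(\mu,\nu)\bigr)=0\,.
\end{equation}

The constants are not explicit, since they depend on the scale below which $\mu$ looks flat. In particular, we do not claim a bound without the logarithm on all of $\R^d$ under \eqref{theta}; our global statement in that case is Theorem~\ref{thm:warm}.

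\subsubsection{Reduction to a graph and four tools}
Properties (i) and (ii) are preserved under finite unions of sets $A$, so we may treat one bounded piece of Definition~\ref{def:rect} at a time. In suitable orthonormal coordinates, we are given a compactly supported Lipschitz map $\alpha:\R^k\to\R^{d-k}$ and a bounded Borel set $\Omega\subset\R^k$ such that
\[
\mu|_{\Gamma(\Omega)}=\Gamma_\sharp f^0\,,\qquad\text{where }\Gamma(u)\deq(u,\alpha(u))\text{ and }f^0>0\text{ on }\Omega\,.
\]
We must prove (i) and (ii) for a set $A$ containing all but an arbitrarily small part of $\{\KM^\mu\in\Gamma(\Omega)\}$. The case $k=0$ is included: $\R^0$ is a point of measure one, it is the only dyadic cube of each generation, and all kernels of integral zero vanish.

Let $\sigma_j\deq2^{-j}$ and $I_j\deq(\sigma_{j+1},\sigma_j]$. Let $\cD_j$ be the dyadic cubes of side $\sigma_j$ in $\R^k$, and $\E_j$ the operator of averaging over them. At a point $u\in\R^k$ and a scale $\sigma$, write
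\[
\kappa\star g\deq\int_{\R^k}\kappa(v)\,g(u+\sigma v)\dd v\,.
\]
A \emph{kernel family} is a smooth map from an open set of parameters to the Schwartz functions on $\R^k$ \emph{with integral zero}. Functions may be vector-valued and kernels tensor-valued. Let $\|\cdot\|_\pm$ be the norm of $L^2(\langle v\rangle^{\pm(k+3)}\dd v)$. On a cube $Q\in\cD_j$ with center $u_Q$, we measure the oscillation of $g$ by
\[
\osc_jg\deq\inf_c\sup_{0<\rho\le1}\rho^{1/4}\,\|g_{\rho\sigma_j}(u_Q+\sigma_j\,\cdot)-c\|_-\,.
\]
The next four statements are proved in Appendix~\ref{app:tools}. The first says that these oscillations are square summable.

\begin{lemma}\label{lem:square}
Let $g\in L^2(\R^k)$.
\begin{enumerate}
\item[(a)] For $2\le q<\infty$, $\|(\sum_j(\osc_jg)^2)^{1/2}\|_{L^q}\lesssim\|g\|_{L^q}$.
\item[(b)] Let $\sigma\in I_j$ and $G\deq g(u+\sigma\,\cdot)-g_\sigma(u)$. Then $\|G_\rho\|_-\lesssim\rho^{-1/4}\,\osc_jg(u)$ for $\rho\le1$, and
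\[
\Bigl|\int\omega G\Bigr|\lesssim[\omega]\,\osc_jg(u)\,,\qquad\text{where}\quad[\omega]\deq\|\omega\|_++\sup_{0<\rho\le1}\rho^{1/2}\,\|\nabla\omega_\rho\|_+\,.
\]
\end{enumerate}
\end{lemma}

In particular, $|\kappa\star g|\lesssim\osc_jg$ for a kernel family $\kappa$, locally uniformly in the parameter. The second statement expands a measure on the graph around a flat one.

\begin{lemma}\label{lem:expand}
Let $\psi$ be a Schwartz function on $\R^d$, let $g$ be an $L^2$ function plus a constant, let $\sigma\in I_j$, and put $L\deq\nabla\Gamma_\sigma(u)$. Then
\begin{align*}
\sigma^{-k}\int\psi\Bigl(\frac{y-\Gamma_\sigma(u)}\sigma\Bigr)\,\Gamma_\sharp g(\mathrm dy)
&=g_\sigma(u)\int\psi(Lv)\dd v+\kappa\star g+g_\sigma(u)\,\tilde\kappa\star\nabla\alpha\\
&\qquad+O\bigl((\osc_j\nabla\alpha)(\osc_jg)+(\osc_j\nabla\alpha)^2\,|g_\sigma(u)|\bigr)\,.
\end{align*}
Here $\kappa,\tilde\kappa$ are kernel families with parameter $L$ which depend linearly and continuously on $\psi$. The error is uniform over bounded sets of Schwartz functions $\psi$.
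\end{lemma}

The third statement moves a general measure onto the graph. Let $\|J\|_{u,\sigma}$ be the supremum of $\sigma^{-k}\,|\int\psi((y-\Gamma(u))/\sigma)\,J(\mathrm dy)|$ over all $\psi\in C^1(\R^d)$ with $|\psi|+|\nabla\psi|\le\langle\cdot\rangle^{-k-2}$.

\begin{lemma}\label{lem:sweep}
Let $\Sigma\subset\R^k$ be nonempty and $\lambda\ge0$. Let $\fm$ be a finite positive measure on $\R^d$ with $\fm(B(\Gamma(u),r))\lesssim r^k$ for $u\in\Sigma$ and $r>\lambda$. Assume that $h(y)\deq\lambda+\operatorname{dist}(y,\Gamma(\Sigma))$ is positive $\fm$-almost everywhere, and let $J=\mathsf v\,\fm$ with $\mathsf v$ bounded. Then there are functions $g,\cB$ on $\R^k$ such that:
\begin{enumerate}
\item[(a)] $|g|\lesssim\cB$, and $\|\cB\|_{L^q}\lesssim\|\mathsf v\|_{L^q(\fm)}$ for $1<q<\infty$. Also $\cB(u)\asymp\cB(u')$ if $|u-u'|\le\sqrt k\,\lambda$.
\item[(b)] For $u\in\Sigma$ with $\cB(u)<\infty$, there are functions $c,e$ of $\sigma>\lambda$, with $c$ locally Lipschitz, such that
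\[
|\dot c|+\|J-\Gamma_\sharp(g-c)\|_{u,\sigma}\le e\,,\qquad\|c\|_{L^\infty}+\|e\|_{L^1}+\|e\|_{L^\infty}\lesssim\cB(u)\,.
\]
If $\lambda=0$, then $c\to g(u)$ and $e\to0$ as $\sigma\searrow0$.
\end{enumerate}
\end{lemma}

The last statement provides the cancellation. It bounds a singular integral whose kernel is steered by a path, simultaneously over all paths which approximately solve a given equation.

\begin{proposition}\label{prop:cancel}
Let $\kappa,\chi$ be kernel families, compactly supported in the parameter $\vt\in\R^N$, and let $\ff\in L^2(\R^k)$ be such that $\kappa^\vt\star\ff$ takes values in $\R^N$. There are sets $F_l$, depending only on $\kappa$ and $\ff$, with $|\R^k\setminus F_l|\to0$ as $l\to\infty$, for which the following holds. For $g\in L^2$ and $n\ge l$ there is a $\cD_n$-measurable function $\cT^\chi_{l,n}g\ge(\sum_{l\le j<n}(\osc_jg)^2)^{1/2}$ such that:
\begin{enumerate}
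\item[(a)] $\|\sup_n\cT^\chi_{l,n}g\|_{L^q}\lesssim\|g\|_{L^q}$ for $2\le q<\infty$, and $\|\sup_n\cT^\chi_{l,n}g\|_{L^2}\to0$ as $l\to\infty$.
\item[(b)] For $u\in F_l$, every interval $I\subset[\sigma_n,\sigma_l]$, and every Lipschitz path $\vt:I\to\R^N$,
\[
\Bigl|\int_I\chi^{\vt(\sigma)}\star g\ds\Bigr|\le\cT^\chi_{l,n}g(u)\,\Bigl(1+\int_I\bigl|\dot\vt-\kappa^{\vt(\sigma)}\star\ff\bigr|\ds\Bigr)\,.
\]
\end{enumerate}
\end{proposition}

\subsubsection{Proof via seed-dependent early stopping}
We will choose, in this order, a large $K$, a small $\delta$, a large $l$, a large $K_*$, and a small $\eps$. None of them depends on $\nu$ or $p$. Until $\eps$ is fixed, implied constants depend only on $d$, $\alpha$, $K$, and the exponents, whereas $C_*$ may also depend on $\mu$, $l$, and $K_*$.

\paragraph{Decomposition of $\mu$.}
Let $K>1+2\sqrt k\operatorname{Lip}(\alpha)$ and
\[
\Sigma\deq\{u\in\R^k:\mu(B(\Gamma(u),r))\le Kr^k\text{ for all }r>0\}\,.
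\]
This set is closed. By the maximal inequality for the projection of $\mu$ to $\R^k$, $|\R^k\setminus\Sigma|\to0$ as $K\to\infty$. We have $\mu|_{\Gamma(\Sigma)}=\Gamma_\sharp f^1$, where $f^1$ is bounded, integrable, and equal to $f^0$ almost everywhere on $\Omega\cap\Sigma$. Apply Lemma~\ref{lem:sweep} with $\lambda=0$ and $J=\fm=\mu-\Gamma_\sharp f^1$, and call the resulting functions $g^\mu,c^\mu,e^\mu$. Put $f\deq f^1+g^\mu$ and $\ff\deq(f,\nabla\alpha)\in L^2$. For $\sigma\in I_j$, set
\[
\bar f\deq f_\sigma(u)-c^\mu\,,\qquad\beta\deq\osc_j\ff(u)+(e^\mu)^{1/2}\,.
\]
Then $|\dot c^\mu|+\|\mu-\Gamma_\sharp(f-c^\mu)\|_{u,\sigma}\le\beta^2$. By Lemmas~\ref{lem:square} and~\ref{lem:sweep}, for almost every $u\in\Omega\cap\Sigma$,
\begin{equation}\label{eq:ae}
\beta\in L^2(0,1)\,,\qquad\text{and}\qquad\beta\to0\,,\quad\bar f\to f^0(u)\quad\text{as }\sigma\searrow0\,.
\end{equation}

\paragraph{Decomposition of $\nu-\mu$.}
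Let $1\le p<\infty$, $q\deq p+1$, and $W\deq W_p(\mu,\nu)$. Couple $\sX$ and $\sY$ optimally for $W_p$ and let $\xi\deq\sY-\sX$. We use the flux of \citet{Beck},
\[
J\deq\E\Bigl[\xi\int_0^1\delta_{\sX+s\xi}\dd s\Bigr]\,,\qquad\text{for which}\quad\nu-\mu=-\operatorname{div}J\,,\quad|J|(\R^d)\le W\,.
\]
Fix a candidate stopping scale $\lambda=\sigma_n$, and set
\[
\fm\deq\E\Bigl[\Bigl(1\vee\frac{|\xi|}\lambda\Bigr)\int_0^1\delta_{\sX+s\xi}\dd s\Bigr]\,,\qquad\cE_n\deq\E\Bigl[\frac{|\xi|}\lambda\wedge\frac{|\xi|^q}{\lambda^q}\Bigr]\,.
\]
By Jensen's inequality, $J=\mathsf v\,\fm$ with $|\mathsf v|\le\lambda$ and $\int|\mathsf v|^q\dd\fm\le\lambda^q\cE_n$. Let $\fm'$ be the contribution to $\fm$ of the event $\{|\xi|>\lambda\}$; its mass is at most $\cE_n$. Define
\[
\Sigma_n\deq\{u\in\Sigma:\fm'(B(\Gamma(u),r))\le r^k\text{ for all }r\ge\lambda\}\,.
\]
Since $(\fm-\fm')(B(x,r))\le\mu(B(x,2r))$ for $r\ge\lambda$,
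\begin{equation}\label{eq:growth}
\fm(B(\Gamma(u),r))\lesssim r^k\qquad(u\in\Sigma_n,\ r\ge\lambda)\,.
\end{equation}
If $\Sigma_n$ is nonempty, Lemma~\ref{lem:sweep} applied with $\Sigma_n$ yields $g,\cB,c,e$, depending on $n$, with
\begin{equation}\label{eq:gq}
\|g\|_{L^q}^q+\|\cB\|^q_{L^q}\lesssim\lambda^q\cE_n\,.
\end{equation}
We write $\bar g\deq g_\sigma(u)-c$, and $b\deq\osc_jg(u)$ for $\sigma\in I_j$.

\paragraph{Equations of motion.}
Consider a seed with $X_0=\Gamma(u)$, where $u$ satisfies \eqref{eq:ae}. Define the rescaled position and densities
\begin{gather*}
\zeta\deq\frac{X_\sigma-\Gamma_\sigma(u)}\sigma\,,\qquad U(w)\deq\sigma^{d-k}\mu_\sigma(\Gamma_\sigma(u)+\sigma w)\,,\\
H(w)\deq\sigma^{d-k+1}\,(\nu-\mu)_\sigma(\Gamma_\sigma(u)+\sigma w)\,.
\end{gather*}
Then \eqref{eq:heat} becomes
\begin{equation}\label{eq:exact}
\begin{aligned}
\dot\zeta&=\zeta+\nabla\log U(\zeta)+\sigma\Delta\Gamma_\sigma(u)\,,\\
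\dot D&=\sigma\,\bigl[\nabla\log(U+H/\sigma)(\zeta+D/\sigma)-\nabla\log U(\zeta)\bigr]\,.
\end{aligned}
\end{equation}
Let $L\deq\nabla\Gamma_\sigma(u)$, which we identify with its lower block $\nabla\alpha_\sigma(u)$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the range of $L$. The function $P_L(w)\deq\int\varphi(w-Lv)\dd v$ is a positive multiple of $e^{-|\Pi w|^2/2}$.

For the moment, $\kappa$ denotes kernel families with parameter $(w,\bar f,L)$. They may differ at each occurrence, but they depend only on $d$ and $k$. Suppose that $|w|\le2K+3$, $K^{-1}\le\bar f\le K$, and $\beta\le\delta$. In $U$ and $H$, replace $\mu$ by $\Gamma_\sharp(f-c^\mu)$ and $J$ by $\Gamma_\sharp(g-c)$. Since $|\Gamma_\sigma(u)-\Gamma(u)|\lesssim\sigma$, this costs $O(\beta^2)$ and $O(e)$ respectively. Lemma~\ref{lem:expand}, applied to $\varphi(w-\cdot)$ and its derivatives, now gives
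\begin{align*}
U&=\bar fP_L+\kappa\star\ff+O(\beta^2)\,,\\
H&=-\langle\bar g,\nabla P_L\rangle+(\kappa\star\ff)\,\bar g+\kappa\star g+O(\beta^2|\bar g|+\beta b+e)\,,
\end{align*}
together with the same expansions for three derivatives in $w$. For small $\delta$ we have $U\gtrsim1$, and Taylor's formula yields
\begin{gather*}
\nabla\log U=-\Pi w+\kappa\star\ff+O(\beta^2)\,,\qquad\nabla^2\log U=-\Pi+\kappa\star\ff+O(\beta^2)\,,\\
\nabla(H/U)=\Pi\bar g/\bar f+(\kappa\star\ff)\,\bar g+\kappa\star g+O(\beta^2|\bar g|+\beta b+e)\,.
\end{gather*}
Moreover, if $|\zeta|\le2K+2$ and $|D|+|\bar g|+b+e\lesssim\delta\sigma$, linearizing \eqref{eq:exact} gives
\[
\dot D=\nabla^2\log U(\zeta)\,D+\nabla(H/U)(\zeta)+O\bigl((|D|+|\bar g|+b+e)^2/\sigma\bigr)\,.
\]
By the heat equation, $\dot L$ and $\sigma\Delta\Gamma_\sigma(u)$ have the form $\kappa\star\ff$, while $\dot{\bar f}=\kappa\star\ff+O(\beta^2)$ and $\dot{\bar g}=\kappa\star g+O(e)$.

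To leading order, then, $\dot\zeta=(I-\Pi)\zeta$ and $\dot D=-\Pi(D-\bar g/\bar f)$. We separate the tangential and normal directions. Let $\mathsf O(L)$ be the orthogonal matrix obtained by applying Gram--Schmidt to the columns of $L$ followed by the last $d-k$ coordinate vectors. Write $\mathsf O^\top\zeta=(\zeta',\zeta'')\in\R^k\times\R^{d-k}$. Let $V''$ consist of the last $d-k$ coordinates of $\mathsf O^\top(D-\bar g/\bar f)$, and let $V'$ consist of its first $k$ coordinates together with $\bar g$. Then $V\deq(V',V'')$ satisfies $|V|\asymp|D|+|\bar g|$.

The matrix $\mathsf O$ is smooth in $L$, so $\dot{\mathsf O}$ has the form $\kappa\star\ff$. Setting $\zeta'=0$ in the parameter of a kernel changes $\kappa\star\ff$ by $O(\beta|\zeta'|)$ and $\kappa\star g$ by $O(b|\zeta'|)$. Hence there are kernel families $\kappa_0,\kappa_1,\kappa_2$ with parameter $\vt^0\deq(\zeta'',\bar f,L)$, depending only on $d$ and $k$, such that
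\begin{align}
\dot\zeta'&=\zeta'+O(\beta)\,,\label{eq:s1}\\
\dot\vt^0&=\kappa_0\star\ff+O(\beta^2+\beta|\zeta'|)\,,\label{eq:s2}\\
\dot V''&=-V''+O(\beta|V|+b+\mathsf r)\,,\label{eq:s3}\\
\dot V'&=(\kappa_1\star\ff)\,V'+\kappa_2\star g+O\bigl(\beta|V''|+(\beta+|\zeta'|)(\beta|V|+b)+\mathsf r\bigr)\,,\label{eq:s4}
\end{align}
where $\mathsf r\deq e+(|V|+b+e)^2/\sigma$. The first two equations involve only $\mu$. They hold as long as $|\zeta'|,|\zeta''|\le K+1$, $K^{-1}\le\bar f\le K$, and $\beta\le\delta$. The last two hold if, in addition, $u\in\Sigma_n$, $\cB(u)<\infty$, $\sigma>\lambda$, and $|V|+b+e\le2\delta\sigma$.

Finally, adjoin an integrating factor: a matrix $\Phi$ solving $\dot\Phi=-\Phi\,(\kappa_1\star\ff)$. With $\vt\deq(\vt^0,\Phi)$, we fix from now on
\[
\kappa^\vt\deq(\kappa_0,-\Phi\kappa_1)\,,\qquad\chi^\vt\deq\Phi\kappa_2\,.
\]
We multiply both by a smooth cutoff, compactly supported in $\{\bar f>0\}$ and equal to one where $|\zeta''|\le K+1$, $K^{-1}\le\bar f\le K$, $\|\nabla\alpha_\sigma(u)\|_{\rm op}\le K$, and $\|\Phi\|_{\rm op}\le2$. Proposition~\ref{prop:cancel} applies to the pairs $(\kappa,\kappa)$ and $(\kappa,\chi)$.

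\paragraph{The set of good seeds.}
Let $F$ consist of the points $u\in\Omega\cap\Sigma\cap F_l$ which satisfy \eqref{eq:ae} and for which, on $(0,\sigma_l]$,
\[
K^{-1}\le\bar f\le K\,,\qquad\|\beta\|_{L^\infty}+\|\beta\|_{L^2}\le\delta\,,\qquad\sup_n\cT^\kappa_{l,n}\ff(u)\le\delta\,.
\]
Let $A$ consist of the seeds for which Lemma~\ref{lem:traj} holds for $\mu$ and
\[
X_0\in\Gamma(F)\,,\qquad\liminf_{\sigma\searrow0}\frac{|X_\sigma-X_0|}\sigma\le\frac K2\,,\qquad\sup_{\sigma\ge\sigma_l}\frac{|X_\sigma|}\sigma\le K_*\,.
\]
By \eqref{eq:speed} and Fatou's lemma, the second condition fails with probability at most $2\sqrt d/K$. For fixed $K$ and $\delta$, \eqref{eq:ae} and Proposition~\ref{prop:cancel} show that the measure of $\{u\in\Omega\cap\Sigma:K^{-1}<f^0(u)<K\}\setminus F$ tends to zero as $l\to\infty$. The supremum in the third condition is finite almost surely. Taking $K$, then $l$, then $K_*$ large therefore makes $\{\KM^\mu\in\Gamma(\Omega)\}\setminus A$ as small as we wish.

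\begin{lemma}\label{lem:ref}
Let $\delta$ be small, depending only on $d,\alpha,K$. For $z\in A$ and $\Phi(\sigma_l)=I$, we have on $(0,\sigma_l]$
\[
|\zeta'|,|\zeta''|\le K+1\,,\quad\|\zeta'\|_{L^2}\lesssim1\,,\quad\|\Phi-I\|_{\rm op}\le\tfrac12\,,\quad\|\dot\vt-\kappa^\vt\star\ff\|_{L^1}\lesssim\delta\,.
\]
\end{lemma}
\begin{proof}
Since $|\Gamma_\sigma(u)-\Gamma(u)|\le\sqrt k\operatorname{Lip}(\alpha)\,\sigma$, there are arbitrarily small scales $\sigma_-$ at which $|\zeta|\le K$. Let $[\sigma_-,\sigma_+]\subset(0,\sigma_l]$ be the longest interval starting at $\sigma_-$ on which $|\zeta'|,|\zeta''|\le K+1$. Equation \eqref{eq:s1} is contracting as $\sigma$ increases, so on this interval $|\zeta'|\le K+O(\delta)$ and $\|\zeta'\|_{L^2}\lesssim1$. The error in \eqref{eq:s2} therefore has integral $O(\delta)$. Proposition~\ref{prop:cancel}(b), for the pair $(\kappa,\kappa)$, the function $\ff$, and the path $(\vt^0,0)$, shows that $\zeta''$ varies by $O(\delta)$. For small $\delta$ this forces $\sigma_+=\sigma_l$. Let $\sigma_-\searrow0$.

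Now decrease $\sigma$ from $\sigma_l$. As long as $\|\Phi-I\|_{\rm op}\le\frac12$, the same argument for the path $(\vt^0,\Phi)$ gives $\|\Phi-I\|_{\rm op}=O(\delta)$. Hence this bound persists on $(0,\sigma_l]$, the cutoff equals one along the path, and the last claim follows from \eqref{eq:s2}.
\end{proof}

\paragraph{Above and below the stopping scale.}
For $n\ge l$ and $\lambda=\sigma_n$, call $u\in F$ \emph{$n$-tame} if
\[
u\in\Sigma_n\qquad\text{and}\qquad\cB(u)+\cT^\chi_{l,n}g(u)\le\eps\lambda\,.
\]

\begin{proposition}\label{prop:above}
Let $\delta$ be small depending only on $d,\alpha,K$, and let $\eps$ be small depending also on $\mu,\delta,l,K_*$. If $W\le\eps\lambda$, then $|D_\lambda|\le\lambda$ for almost every $z\in A$ such that $X_0=\Gamma(u)$ with $u$ an $n$-tame point.
\end{proposition}
\begin{proof}
On $[\lambda,\sigma_l]$, tameness gives $\|b\|_{L^2}+\|b\|_{L^\infty}+\|e\|_{L^1}+\|e\|_{L^\infty}+\|c\|_{L^\infty}\lesssim\eps\lambda$. The function $g$ built in Lemma~\ref{lem:sweep} satisfies $\|g\|_{L^1}\le|J|(\R^d)\le W$. Together with Lemma~\ref{lem:coarse}, this gives $|V(\sigma_l)|\le C_*\eps\lambda$.

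Consider an interval $[\sigma,\sigma_l]\subset[\lambda,\sigma_l]$ on which $V^*\deq\sup|V|\le\delta\lambda$. By Lemma~\ref{lem:ref}, equations \eqref{eq:s3} and \eqref{eq:s4} hold there. The function $1/\sigma$ has $L^1$ and $L^2$ norms $O(1/\lambda)$ on $[\lambda,\infty)$, so
\[
\|\mathsf r\|_{L^1}+\|\mathsf r\|_{L^2}\lesssim\eps\lambda+(V^*+\eps\lambda)^2/\lambda\lesssim\delta V^*+\eps\lambda\,.
\]
Equation \eqref{eq:s3} is contracting as $\sigma$ decreases. By Young's convolution inequality,
\[
\|V''\|_{L^2}+\|V''\|_{L^\infty}\lesssim\delta V^*+C_*\eps\lambda\,.
\]
By Cauchy--Schwarz, the error term in \eqref{eq:s4} now has integral $O(\delta V^*+C_*\eps\lambda)$. Up to $\Phi$ times this error, the dot derivative of $\Phi V'$ equals $\chi^\vt\star g$. By Proposition~\ref{prop:cancel}(b) and Lemma~\ref{lem:ref}, the integral of $\chi^\vt\star g$ over any subinterval is $O(\eps\lambda)$. Since $\|\Phi^{-1}\|_{\rm op}\le2$, we conclude that
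\[
V^*\le C\delta V^*+C_*\eps\lambda\,,\qquad C=C(d,\alpha,K)\,.
\]
Choose $\delta\le1/(2C)$, and then $\eps$ so small that $2C_*\eps<\delta$. Then $V^*<\delta\lambda$, and by continuity this holds on all of $[\lambda,\sigma_l]$. Hence $|D_\lambda|\lesssim\delta\lambda$, which is at most $\lambda$ for small $\delta$.
\end{proof}

All parameters are now fixed, and implied constants may depend on them and on $\mu$, but not on $\nu$ or $n$. Among the cubes $Q\in\cD_n$ which meet $F$, call $Q$ \emph{good} if all points of $Q\cap F$ are $n$-tame, and \emph{bad} otherwise. Let $A_Q\deq A\cap\{\KM^\mu\in\Gamma(Q)\}$.

\begin{proposition}\label{prop:below}
If $W\le\eps\sigma_n$ and $Q\in\cD_n$ is good, then $\gamma(A_Q)\lesssim|Q|$ and, for every $s\ge1$,
\[
\int_{A_Q}|\KM^\mu-\KM^\nu|^s\dd\gamma\lesssim_s\sigma_n^s\,|Q|\,.
\]
\end{proposition}
\begin{proof}
Pick $x_0\in\Gamma(Q\cap F)$. The first claim follows from $\gamma(A_Q)\le\mu(\Gamma(Q))$ and $F\subset\Sigma$. Let $\lambda=\sigma_n$ and $\omega(y)\deq\langle(y-x_0)/\lambda\rangle^{-k-2}$, so that
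\begin{equation}\label{eq:peetre}
\omega(y+y')\le\omega(y)\,(1+|y'|/\lambda)^{k+2}\,.
\end{equation}
Since $|\nabla\omega|\lesssim\omega/\lambda$ and $|J|\le\lambda\fm$, the growth bounds for $\mu$ and $\fm$ at $x_0$ give
\[
\int\omega\dd\nu=\int\omega\dd\mu+\int\nabla\omega\cdot\mathrm dJ\lesssim\int\omega\dd(\mu+\fm)\lesssim\lambda^k=|Q|\,.
\]
Let $\Lambda\deq\lambda^{-1}\int_0^\lambda|\partial_\sigma Y_\sigma|\dd\sigma$. On $A_Q$, Lemma~\ref{lem:ref} and Proposition~\ref{prop:above} show that $X_0$ and $Y_\lambda$ lie within $O(\lambda)$ of $x_0$. Hence $|X_0-Y_0|^s\lesssim\lambda^s\,\omega(Y_\lambda)\,(1+\Lambda)^s$ there. By \eqref{eq:peetre} and Jensen's inequality,
\[
\omega(Y_\lambda)(1+\Lambda)^s\le(1+\Lambda)^{s+k+2}\min_{\sigma\le\lambda}\omega(Y_\sigma)\le\frac1\lambda\int_0^\lambda\omega(Y_\sigma)\,(1+|\partial_\sigma Y_\sigma|)^{s+k+2}\dd\sigma\,.
\]
By \eqref{eq:speed} for $\nu$, the last integrand has expectation at most $\E[\omega(\sY+\sigma Z)(1+|Z|)^{s+k+2}]$. By \eqref{eq:peetre} again, this is $O(\int\omega\dd\nu)$.
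\end{proof}

It remains to count the bad cubes and sum over the stopping scales.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We claim that the union $B_n$ of the bad cubes in $\cD_n$ satisfies
\begin{equation}\label{eq:bad}
|B_n|\lesssim\cE_n\le W/\sigma_n\,.
\end{equation}
If a cube of $\cD_n$ meets $\Sigma\setminus\Sigma_n$, then the maximal function of the projection of $\fm'$ to $\R^k$ is $\gtrsim1$ on the whole cube. Such cubes have total measure $O(\cE_n)$ by the maximal inequality. On every other bad cube, $\cB+\cT^\chi_{l,n}g\gtrsim\eps\sigma_n$ everywhere, by Lemma~\ref{lem:sweep}(a) and $\cD_n$-measurability. These cubes have total measure $O(\cE_n)$ by Chebyshev's inequality, Proposition~\ref{prop:cancel}(a), and \eqref{eq:gq}. This proves \eqref{eq:bad}.

We always have $\|\KM^\mu-\KM^\nu\|_{L^p(\gamma)}\le2\mathsf m_p(\mu)+W$. We may therefore assume that $W$ is positive and smaller than a constant of our choice. By \eqref{eq:bad}, we can then ensure that $\cD_l$ contains no bad cube and that $W\le\eps\sigma_l$. Let $n_*\ge l$ be the largest integer with $W\le\eps\sigma_{n_*}$, so that $\sigma_{n_*}\asymp W$.

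For each $u\in F$, select the good cube containing $u$ whose generation $n\in[l,n_*]$ is largest. Let $a_n$ be the total measure of the selected cubes of generation $n$. If $n<n_*$, each of them has a bad child, so $a_n\lesssim\cE_{n+1}$. Since $\Omega$ is bounded, $a_{n_*}\lesssim1$. The sets $A_Q$ of the selected cubes cover $A$.

For $1<p<q$ we have $\sum_{n\in\mathbb Z}\sigma_n^p\,\bigl(\frac{|\xi|}{\sigma_n}\wedge\frac{|\xi|^q}{\sigma_n^q}\bigr)\lesssim|\xi|^p$, by summing two geometric series. Proposition~\ref{prop:below} thus gives
\[
\int_A|\KM^\mu-\KM^\nu|^p\dd\gamma\lesssim\sigma_{n_*}^p+\sum_{n<n_*}\sigma_n^p\,\cE_{n+1}\lesssim W^p\,,
\]
which is (i). For $p=1$, we use $a_n\lesssim W/\sigma_n$ for all $n\le n_*$. Both bounds of Proposition~\ref{prop:below}, with $s=2$, then yield
\[
\gamma\bigl(A\cap\{|\KM^\mu-\KM^\nu|>r\}\bigr)\lesssim\sum_{n\in\mathbb Z}\frac W{\sigma_n}\Bigl(1\wedge\frac{\sigma_n^2}{r^2}\Bigr)\lesssim\frac Wr\,,
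\]
which is (ii).
\end{proof}

\subsection{Examples}
\paragraph{Arbitrary densities.}
Every absolutely continuous $\mu\in\cP_2$ is rectifiable, with $k=d$. Its density may be unbounded or nowhere continuous, its entropy may be infinite, and its support may be a Cantor set of positive measure.

\paragraph{Low-dimensional targets.}
A $C^1$ submanifold is covered by countably many Lipschitz graphs. Theorem~\ref{thm:main} thus applies to any density on a countable union of submanifolds, which may intersect and have different dimensions. No bound on curvature or reach is needed. Since \eqref{eq:tight} is uniform in $\nu$, we may take $\nu$ to be any estimator $\hat\mu$ of $\mu$ with values in $\cP_2$, such as the empirical measure. At an independent Gaussian seed, the error of $\KM^{\hat\mu}$ is then $O_{\mathbb P}(W_1(\hat\mu,\mu))$.

\subsection{Lower bounds}\label{sec:lower}
If $\nu$ is the translate of $\mu$ by $x$, then $Y_\sigma=X_\sigma+x$ by uniqueness for \eqref{eq:w}. Hence $|\KM^\mu-\KM^\nu|=W_p(\mu,\nu)$ almost everywhere, and the linear rate cannot be improved on any set of positive measure. To see that some seeds must be discarded, we adapt a rotation example familiar from optimal transport \citep{MDC}.

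\begin{proposition}
Let $d\ge2$. Suppose that $\mu$ is supported in $\{|x_1|\ge1,\ |x|\le2\}$ and is invariant under $x_1\mapsto-x_1$. Let $\nu$ be its image under the rotation $R$ by an angle $\tau\in(0,\frac12]$ in the first two coordinates. Then, for all $p\ge1$,
\[
W_p(\mu,\nu)\le2\tau\qquad\text{and}\qquad\|\KM^\mu-\KM^\nu\|_{L^p(\gamma)}\ge(\tau/\pi)^{1/p}\,.
\]
\end{proposition}
\begin{proof}
The first bound follows from the coupling $(\sX,R\sX)$. By symmetry, the hyperplane $\{w_1=0\}$ is invariant for \eqref{eq:w}. Thus $\langle\KM^\mu(z),e_1\rangle$ has the sign of $\langle z,e_1\rangle$, and it has modulus at least one. The same holds for $\KM^\nu$ with $Re_1$ in place of $e_1$. The two signs differ on a set of Gaussian measure $\tau/\pi$, and there $|\KM^\mu-\KM^\nu|\ge2-2\tau\ge1$.
\end{proof}

\appendix

\section{Harmonic analysis on a Lipschitz graph}\label{app:tools}
We use repeatedly that for $\rho\le1$, $\|G_\rho\|_\pm\lesssim\|G\|_\pm$ and $\|\nabla G_\rho\|_\pm\lesssim\rho^{-1}\|G_{\rho/2}\|_\pm$.

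\subsection{Proof of Lemma~\ref{lem:square}}
(a) Let $u\in Q\in\cD_j$. Centering the weight at $u$ instead of $u_Q$ changes $\osc_jg$ by a bounded factor. Take $c=g_{\sigma_j}(u)$, and write $\mathsf q(r,\cdot)\deq r^2\Delta g_r$. By the heat equation,
\[
|g_{\rho\sigma_j}(u+\sigma_jv)-c|\le\int_\rho^1|\mathsf q(r\sigma_j,u+\sigma_jv)|\,\frac{\mathrm dr}r+|v|\int_0^1|\sigma_j\nabla g_{\sigma_j}(u+t\sigma_jv)|\dd t\,.
\]
By Cauchy--Schwarz,
\[
(\osc_jg(u))^2\lesssim\int\Bigl[\int_0^1r^{1/2}\,|\mathsf q(r\sigma_j,u+\sigma_jv)|^2\,\frac{\mathrm dr}r+\int_0^1|\sigma_j\nabla g_{\sigma_j}(u+t\sigma_jv)|^2\dd t\Bigr]\frac{\mathrm dv}{\langle v\rangle^{k+1}}\,.
\]
Let $\mathcal M$ be the Hardy--Littlewood maximal operator. Integrating against $\phi\ge0$ and summing over $j$,
\[
\int\phi\sum_j(\osc_jg)^2\lesssim\int(\mathcal M\phi)\,\Bigl[\int_0^\infty|r^2\Delta g_r|^2\,\frac{\mathrm dr}r+\sum_j|\sigma_j\nabla g_{\sigma_j}|^2\Bigr]\,.
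\]
By the Littlewood--Paley inequality, the bracket has $L^{q/2}$ norm $O(\|g\|_{L^q}^2)$. Since $\mathcal M$ is bounded on the dual of $L^{q/2}$, the claim follows.

(b) Let $c$ attain the infimum defining $\osc_jg(u)$, and let $G'\deq g(u+\sigma\,\cdot)-c$. A change of variables gives $\|G'_\rho\|_-\lesssim\rho^{-1/4}\osc_jg$, and hence $\|\nabla G'_\rho\|_-\lesssim\rho^{-5/4}\osc_jg$. By the heat equation,
\[
\Bigl|\int\omega G'\Bigr|=\Bigl|\int\omega_1G'_1+2\int_0^1\rho\int\nabla\omega_\rho\cdot\nabla G'_\rho\dd\rho\Bigr|\lesssim[\omega]\,\osc_jg\,\Bigl(1+\int_0^1\rho^{-3/4}\dd\rho\Bigr)\,.
\]
The choice $\omega=\varphi$ gives $|g_\sigma(u)-c|\lesssim\osc_jg$, so we may replace $G'$ by $G$. \qed

\subsection{Proof of Lemma~\ref{lem:expand}}
Let $G\deq g(u+\sigma\,\cdot)-g_\sigma(u)$, $\beta\deq\osc_j\nabla\alpha(u)$, and
\[
a(v)\deq\frac{\Gamma(u+\sigma v)-\Gamma_\sigma(u)}\sigma-Lv\,,\qquad\omega(v)\deq\psi(Lv+a(v))-\psi(Lv)\,.
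\]
The quantity to be expanded equals
\begin{multline}\label{eq:five}
g_\sigma(u)\int\psi(Lv)+\int\psi(Lv)\,G+g_\sigma(u)\int\nabla\psi(Lv)\cdot a\\
+g_\sigma(u)\int\bigl(\omega-\nabla\psi(Lv)\cdot a\bigr)+\int\omega G\,.
\end{multline}
Since $\int\varphi G=0$, the second term is $\kappa\star g$ with $\kappa\deq\psi(L\,\cdot)-\varphi\int\psi(L\,\cdot)$.

The function $a$ is orthogonal to affine functions in $L^2(\varphi)$. In the third term we may therefore subtract from $\nabla\psi(Lv)$ an affine multiple of $\varphi$, so that its moments of order zero and one vanish. The result can be written as $-\operatorname{div}\tilde\kappa$ with $\tilde\kappa$ Schwartz and of integral zero, linearly and continuously. Indeed, on the Fourier side, with a smooth cutoff $\varrho$ equal to one near the origin, a Schwartz function $E$ with $E(0)=0$ and $\nabla E(0)=0$ satisfies
\[
E(w)=w\cdot\Bigl[\varrho(w)\int_0^1\nabla E(tw)\dd t+(1-\varrho(w))\,\frac{w\,E(w)}{|w|^2}\Bigr]\,,
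\]
and the bracket vanishes at zero. Integrating by parts turns the third term into $g_\sigma(u)\,\tilde\kappa\star\nabla\alpha$.

It remains to bound the last two terms. Lemma~\ref{lem:square}(b) gives $\|\nabla a_\rho\|_-\lesssim\rho^{-1/4}\beta$, and so
\[
\|a-a_\rho\|_-\le\int_0^\rho r\,\|\Delta a_r\|_-\dd r\lesssim\rho^{3/4}\beta\qquad(\rho\le1)\,.
\]
The same lemma gives $|\nabla a_1(v)|\lesssim\beta\langle v\rangle^{(k+3)/2}$, and $a_1(0)=0$. Thus $|a_1|$ is at most $\beta$ times a polynomial in $\langle v\rangle$. The first $k$ coordinates of $a$ and $a_\rho$ vanish, while those of $Lv$ equal $v$. Hence every derivative of $\psi$ appearing in the Taylor estimates below decays rapidly in $v$. In particular, the fourth term of \eqref{eq:five} is $O(\beta^2|g_\sigma(u)|)$, and $\|\omega\|_+\lesssim\beta$.

Let $\omega^{(\rho)}\deq\psi(Lv+a_\rho)-\psi(Lv)$. Then $\|\omega-\omega^{(\rho)}\|_+\lesssim\rho^{3/4}\beta$ and $\|\nabla\omega^{(\rho)}\|_+\lesssim\rho^{-1/4}\beta$, so
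\[
\|\nabla\omega_\rho\|_+\lesssim\rho^{-1}\|\omega-\omega^{(\rho)}\|_++\|\nabla\omega^{(\rho)}\|_+\lesssim\rho^{-1/4}\beta\,.
\]
Therefore $[\omega]\lesssim\beta$, and the fifth term is $O(\beta\,\osc_jg)$ by Lemma~\ref{lem:square}(b). \qed

\subsection{Proof of Lemma~\ref{lem:sweep}}
Let $y'$ denote the first $k$ coordinates of $y$, and write $h=h(y)$. Fix a smooth probability density $\varrho$ supported in the unit ball of $\R^k$, and let $\varrho^y\deq h^{-k}\varrho((\cdot-y')/h)$. For a large constant $C$, define
\begin{gather*}
g\deq\int\varrho^y\,J(\mathrm dy)\,,\qquad\cB(u)\deq\int\frac{h\,|J|(\mathrm dy)}{(h+|u-y'|)^{k+1}}\,,\\
c\deq\int\Bigl(1-\frac\sigma h\Bigr)_+\varrho^y(u)\,J(\mathrm dy)\,,\qquad e\deq C\int\frac{h\sigma\,|J|(\mathrm dy)}{(h+\sigma+|u-y'|)^{k+2}}\,.
\end{gather*}
Note that $\|g\|_{L^1}\le|J|(\R^d)$.

(a) Only the $L^q$ bound needs proof. Since $\Gamma$ is Lipschitz, $|y-\Gamma(y')|\lesssim h$. Consider the points $y$ with $h(y)\le r$ and $y'$ in a given ball of radius $r$. If there are any, then $r\ge\lambda$, and they all lie within $O(r)$ of a single point of $\Gamma(\Sigma)$. Their $\fm$-measure is thus $O(r^k)$. In other words, the image of $\fm$ under $y\mapsto(y',h)$ is a Carleson measure. With $q'$ the conjugate exponent, Carleson's embedding theorem says that the Poisson extension maps $L^{q'}(\R^k)$ boundedly into $L^{q'}$ of such a measure. The kernel defining $\cB$ is comparable to the Poisson kernel, so our bound is the dual statement.

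(b) The bounds on $c$ and $e$ by $\cB(u)$ are immediate, and the limits follow by dominated convergence. By linearity, it remains to prove the first inequality for $J=\delta_y$. Let $\rho\deq|u-y'|$.

If $\sigma>h$, then $c=\dot c=0$. The measure $\delta_y-\Gamma_\sharp\varrho^y$ has mass zero and is supported within $O(h)$ of $y$. Its norm is therefore $O(h\sigma^{-k-1}(1+\rho/\sigma)^{-k-2})$, as required.

If $\lambda<\sigma\le h$, then $\sigma+|y-\Gamma(u)|\ge h\vee\rho$ because $u\in\Sigma$. Hence $\|\delta_y\|_{u,\sigma}\lesssim\sigma^2(h+\rho)^{-k-2}$. Moreover,
\[
|\dot c|+\|\Gamma_\sharp(\varrho^y-c)\|_{u,\sigma}\lesssim\frac\sigma h\,\varrho^y(u)+\int|\varrho^y(u+\sigma v)-\varrho^y(u)|\,\frac{\mathrm dv}{\langle v\rangle^{k+2}}\,.
\]
This is $O(\sigma h^{-k-1})$ if $\rho\le2h$, and $O(\sigma^2\rho^{-k-2})$ otherwise. Each of these bounds is $O(h\sigma(h+\rho)^{-k-2})$. \qed

\subsection{Proof of Proposition~\ref{prop:cancel}}
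We may assume $k\ge1$. Fix an integer $s>N/2+1$. The spaces $C^s$ and $H^s$ below refer to the variable $\vt$.

\paragraph{Step 1: Martingale plus coboundary.}
We construct a dyadic martingale $M'_j(\vt)$ and functions $R'_j(\vt)$ such that, with $\Delta M'_j\deq M'_{j+1}-M'_j$,
\begin{equation}\label{eq:gordin}
\int_{I_j}\chi^\vt\star g\ds=\Delta M'_j(\vt)+R'_{j+1}(\vt)-R'_j(\vt)\,.
\end{equation}
They will satisfy, for some $\cD_j$-measurable $b_j\ge\osc_jg$ and all $2\le q<\infty$,
\begin{equation}\label{eq:bj}
\|\Delta M'_j\|_{C^s}+\|R'_j\|_{C^s}+\|R'_{j+1}\|_{C^s}\lesssim b_j\,,\qquad\Bigl\|\Bigl(\sum_jb_j^2\Bigr)^{1/2}\Bigr\|_{L^q}\lesssim\|g\|_{L^q}\,.
\end{equation}
Let $\hat\chi(w)\deq\int\chi^\vt(v)e^{i\langle v,w\rangle}\dd v$ and $\mathsf a(w)\deq\int_0^\infty\hat\chi(\sigma w)\dd\sigma/\sigma$. Since $\hat\chi(0)=0$, the function $\mathsf a$ is smooth away from zero and homogeneous of degree zero. The operator $T^\vt$ with multiplier $\mathsf a$ is therefore bounded on $L^q$. Define
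\[
M'_j\deq\E_jT^\vt g\,,\qquad R'_j\deq\int_{\sigma_j}^\infty\chi^\vt\star g\ds-M'_j\,,
\]
so that \eqref{eq:gordin} holds. We have $R'_j=(T^\vt g)_{\sigma_j}-\E_jT^\vt g+\omega\star g$, where $\omega\star g$ is taken at scale $\sigma_j$ and
\[
\hat\omega(w)=\int_1^\infty\hat\chi(\sigma w)\ds-e^{-|w|^2/2}\,\mathsf a(w)=(1-e^{-|w|^2/2})\,\mathsf a(w)-\int_0^1\hat\chi(\sigma w)\ds\,.
\]
By the first formula, $\hat\omega$ and its derivatives decay rapidly at infinity. By the second, near zero $\hat\omega$ is a smooth function vanishing at zero plus a smooth multiple of $|w|^2\mathsf a(w)$. A dyadic decomposition in $w$ then gives $|\omega|+|\nabla\omega|\lesssim\langle v\rangle^{-k-2}$, and $\int\omega=0$. Thus $[\omega]\lesssim1$. We also have $[\mathbf 1_Q]\lesssim1$ for cubes $Q$ of side $1$ or $\frac12$ containing the origin. Lemma~\ref{lem:square}(b) now yields
\[
|R'_j|+|\Delta M'_j|\lesssim\osc_jg+\osc_j(T^\vt g)\,,
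\]
and $R'_{j+1}$ obeys the same bound by \eqref{eq:gordin}. All of this applies equally to the kernel families $\partial_\vt^\iota\chi$. Hence \eqref{eq:bj} holds with
\[
b_j^2\deq(\osc_jg)^2+\sum_{|\iota|\le s+N}\int\bigl(\osc_j(\partial_\vt^\iota T^\vt g)\bigr)^2\dd\vt\,,
\]
by Sobolev embedding, Minkowski's inequality in $L^{q/2}$, and Lemma~\ref{lem:square}(a). Let $M_j,R_j,a_j$ be the corresponding objects for $(\kappa,\ff)$.

\paragraph{Step 2: A martingale flow.}
Choose $c_0>0$ so that $\|\Psi-\id\|_{H^s}\le c_0$ implies $\|\nabla\Psi-I\|_{\rm op}\le\frac12$ everywhere. Such a $\Psi$ is a bijection of $\R^N$ with a $2$-Lipschitz inverse. By the chain rule and the Gagliardo--Nirenberg inequalities, it also satisfies $\|E\circ\Psi\|_{H^s}\lesssim\|E\|_{C^s}$ for all $E$ supported in a fixed ball. Starting from $\Psi_l\deq\id$ and $S_l\deq0$, define
\[
\Psi_{j+1}\deq\Psi_j+\mathbf 1_{j<\tau}\,\Delta M_j\circ\Psi_j\,,\qquad S_{j+1}\deq S_j+\mathbf 1_{j<\tau}\,\Delta M'_j\circ\Psi_j\,,
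\]
where $\tau$ is the first $j$ with $\|\Psi_j-\id\|_{H^s}>c_0$. Then $\Psi_j-\id$ and $S_j$ are $H^s$-valued dyadic martingales, with increments of norm $O(a_j)$ and $O(b_j)$.

We use the Burkholder--Davis--Gundy inequality in Hilbert space \citep{Burk}, applied on each cube of $\cD_l$: for a martingale $S$ starting at zero and $2\le q<\infty$, the $L^q$ norm of $\sup_j\|S_j\|$ is at most a constant times that of $(\sum_j\|S_{j+1}-S_j\|^2)^{1/2}$. It gives $|\{\tau<\infty\}|\lesssim\int\sum_{j\ge l}a_j^2$, which tends to zero as $l\to\infty$. For a large constant $C$, set
\[
F_l\deq\Bigl\{\tau=\infty,\ \sum_{j\ge l}a_j^2\le1\Bigr\}\,,\qquad\cT^\chi_{l,n}g\deq C\max_{l\le j\le n}\|S_j\|_{H^s}+C\Bigl(\sum_{l\le j<n}b_j^2\Bigr)^{1/2}\,.
\]
Then $|\R^k\setminus F_l|\to0$. The same inequality gives $\|\sup_n\cT^\chi_{l,n}g\|_{L^q}\lesssim\|(\sum_{j\ge l}b_j^2)^{1/2}\|_{L^q}$, which proves (a).

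\paragraph{Step 3: Arbitrary paths.}
Fix $u\in F_l$ and a path $\vt$ on $I$. At most two intervals $I_j$ are only partly contained in $I$, and they contribute $O(\max_{l\le j<n}b_j)$. For the others, put $\vt_j\deq\vt(\sigma_j)$ and $e_j\deq\int_{I_j}|\dot\vt-\kappa^\vt\star\ff|\dd\sigma/\sigma$. The path varies by $O(a_j+e_j)$ on $I_j$. Freezing the parameter at $\vt_j$ and using \eqref{eq:gordin} for $(\kappa,\ff)$, we find that $\tilde\vt_j\deq\vt_j-R_j(\vt_j)$ satisfies
\[
\tilde\vt_{j+1}=\tilde\vt_j+\Delta M_j(\tilde\vt_j)+O(a_j^2+e_j)\,.
\]
Let $x_j\deq\Psi_j^{-1}(\tilde\vt_j)$. The first two terms on the right add up to $\Psi_{j+1}(x_j)$, so $|x_{j+1}-x_j|\lesssim a_j^2+e_j$. Freezing the parameter in the same way,
\[
\int_{I_j}\chi^{\vt(\sigma)}\star g\ds=\Delta M'_j(\tilde\vt_j)+R'_{j+1}(\vt_{j+1})-R'_j(\vt_j)+O\bigl(b_j\,(a_j+e_j)\bigr)\,.
\]
Since $H^s\subset C^1$,
\[
\Delta M'_j(\tilde\vt_j)=(S_{j+1}-S_j)(x_j)=S_{j+1}(x_{j+1})-S_j(x_j)+O\bigl(\|S_{j+1}\|_{H^s}\,(a_j^2+e_j)\bigr)\,.
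\]
When we sum over $j$, the main terms telescope. The errors are controlled by Cauchy--Schwarz and $\sum_{j\ge l}a_j^2\le1$. This proves (b). \qed

\section{Proof of Lemma~\ref{lem:one}}\label{app:one}
The argument is an $L^p$ version of the passage from sub-Gaussian concentration to a transport--entropy inequality in \citet{BG}. By scaling, take $\sigma=1$, and assume without loss of generality that $\ell>0$. Couple $\sX,\sY$ optimally and let $\xi\deq\sY-\sX$. Let $P$ and $Q$ be the laws of $(\sX,\xi,\sY+Z)$ and $(\sX,\xi,\sX+Z)$, with coordinates $(x,\xi,y)$. Then
\[
R\deq\frac{\mathrm dP}{\mathrm dQ}=e^{\langle\xi,y-x\rangle-|\xi|^2/2}\,,\qquad h(y)\deq\E_Q[R\mid y]=\frac{\nu_1(y)}{\mu_1(y)}\,.
\]
We have $m_1^\nu-m_1^\mu=\E_P[\xi\mid y]+G$, where $G\deq\E_P[x\mid y]-\E_Q[x\mid y]$. The first term has $L^p(\nu_1)$ norm at most $W_p(\mu,\nu)$. Put $u\deq|G|/\sqrt\ell$ and
\[
\Upsilon(r)\deq|r-1|^p\,\mathbf 1_{r\le e}+r(\log r)^{p/2}\,\mathbf 1_{r>e}\,,\qquad a(y)\deq\E_Q[\Upsilon(R)\mid y]\,.
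\]
It suffices to show that $hu^p\le c_pa$ pointwise and that $\E_Q\Upsilon(R)\le c_p\E|\xi|^p$.

Fix $y$ with $G\ne0$. The log-Laplace transform of $x$ under $Q(\cdot\mid y)$ has Hessian $\nabla m^\mu_1(y+\cdot)\preceq\ell I$. Hence $U\deq\langle x-m_1^\mu(y),G/|G|\rangle/\sqrt\ell$ is centered and $1$-sub-Gaussian under $Q(\cdot\mid y)$, and $hu=\E_Q[U(R-1)\mid y]$. Let $p'$ be the conjugate exponent. For all $r\ge0$,
\begin{equation}\label{eq:young}
|U|\,r\le2r\sqrt{p'\log_+r}+|U|\,e^{U^2/(4p')}\,,
\end{equation}
and the last term has $L^{p'}$ norm at most $c_p$. Use \eqref{eq:young} with $r=R$ on $\{R>e\}$, and then H\"older's inequality. This gives $hu\le c_p(1+h^{1/p'})\,a^{1/p}$, and so $hu^p\le c_pa$ when $h\ge\frac12$.

When $h<\frac12$, apply \eqref{eq:young} with $r=R/h$ to $u\le\E_Q[|U|R/h\mid y]$. We obtain
\[
u\le c_p\bigl(1+\sqrt{\log(1/h)}+(a/h)^{1/p}\bigr)\,,\qquad\text{so}\qquad hu^p\le c_p(1+a)\,.
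\]
In this case $\frac12<\E_Q[(1-R)_+\mid y]\le a^{1/p}$, and again $hu^p\le c_pa$.

Finally, condition on $\xi$ and let $s\deq|\xi|$. Then $\log R$ has law $\mathcal N(-s^2/2,s^2)$ under $Q$ and $\mathcal N(s^2/2,s^2)$ under $P$. If $s\le1$, we use $\Upsilon(r)\le c_p|r-1|^p$, valid because $p>1$, to get $\E_Q[\Upsilon(R)\mid\xi]\le c_ps^p$. If $s>1$, then $\E_Q[\Upsilon(R)\mid\xi]\le c_p+\E_P[|\log R|^{p/2}\mid\xi]\le c_ps^p$. \qed

\end{document}
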